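# Best Order of Second-Order Multiplier Iterations with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order multiplier iteration for a nonlinear Lagrangian has order at least two when the problem functions have Lipschitz Hessians. This paper studies how far that order can be raised. We consider deterministic iterations that minimize one Lagrangian per step, keep the penalty bounded, and use derivatives up to second order at the current and all earlier minimizers. We assume second-order sufficiency, strict complementarity, and $r\ge1$ linearly independent active constraints. With Lipschitz Hessians, the best local R-order is exactly two. For data of class $C^{3+\alpha}$, $0<\alpha\le2$, it lies between $\tau_r(\alpha)$ and $\tau_{r-1}(\alpha)$, where $\tau_j(\alpha)>2$ solves $t^j(t-2)=\alpha$. The bounds for $\alpha=2$ persist for analytic data, so the best order there is $2+\Theta(2^{-r})$. For strongly monotone, strictly complementary complementarity problems of class $C^{2+\alpha}$, and for regular systems of $r$ equations of that class, the best order is exactly $\tau_r(\alpha)$.

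## 1. Introduction

The method of multipliers of Hestenes [1] and Powell [2] alternates between minimizing a Lagrangian and updating a multiplier. Bertsekas [3, 4] proved quadratic convergence when the update is Newton's method for the dual function. Chen, Zhu, and Zhao [5] obtained superlinear convergence of a second-order update for conic programs.

We study the problem

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\ge0,\quad i=1,\dots,m, \tag{INP}$$

with $x\in\mathbb R^n$, and the nonlinear Lagrangians

$$H(x,u,k)=f_0(x)-k^{-1}\sum_{i=1}^m u_i\psi(kf_i(x)) \tag{1}$$

of the type considered by Polyak and Teboulle [6]. Ren [7] analyzed the second-order iteration for (1) and concluded that its order is at least two if the Hessians $\nabla^2f_i$ are Lipschitz continuous. That iteration discards the Hessians computed at earlier minimizers. It is natural to ask what they are worth.

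For one equation in one unknown, the corresponding question is classical. With one function value and one derivative per step, Traub [8] used memory to reach the orders $1+\sqrt2$ and $1+\sqrt3$. Brent, Winograd, and Wolfe [9] showed that the order cannot exceed three.

In higher dimensions, Woźniakowski [10] found that memory does not raise the order of stationary iterations if the stored points may lie in arbitrary position. The role of position in secant methods is treated in [11, 12]. Schnabel and Frank [13] and Welzel and Hauser [14] built higher-order models from past data. Werner's method [15] has order $1+\sqrt2$ in every dimension, but it evaluates the map and its Jacobian at different points, which here would require two minimizations. Doubly logarithmic lower bounds for second-order methods are known in high dimension [16], but they do not determine the order.

This paper gives an iteration of order greater than two for every number $r$ of active constraints, and a lower bound that nearly matches it. For $j\ge0$ and $0\le\alpha\le2$, let $\tau_j(\alpha)\ge2$ be the root of

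$$t^j(t-2)=\alpha. \tag{2}$$

Under the regularity conditions of Section 2, the best order $\omega$ of deterministic iterations with bounded penalties is as follows.

| Data | Best order |
|---|---|
| (INP), Lipschitz Hessians or $C^3$ | $\omega=2$ |
| (INP), $C^{3+\alpha}$, $0<\alpha\le2$ | $\tau_r(\alpha)\le\omega\le\tau_{r-1}(\alpha)$ |
| (INP), $C^\infty$ or analytic | $\tau_r(2)\le\omega\le\tau_{r-1}(2)$ |
| Complementarity problems or equations, $C^{2+\alpha}$, $0\le\alpha\le2$ | $\omega=\tau_r(\alpha)$ |

For example, analytic programs with ten active constraints have $2.0019<\omega<2.0039$. The lower bound allows the penalty parameters and the function $\psi$ to be chosen adaptively.

Our iteration combines Chebyshev's method with Hermite interpolation [8] and with the old device of keeping secant points in general position [11]. The lower bound is a resisting-oracle argument in the manner of [9, 17]. Its main new step is Lemma 5, which controls the next minimizer for an arbitrary convex penalty of given stiffness.

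The following notation is used throughout. We write $|\cdot|$ for the Euclidean norm and the induced operator norms, $f=(f_1,\dots,f_m)$, and $\mathbf 1=(1,\dots,1)$. The class $C^{l+\alpha}$ means $C^l$ if $\alpha=0$, $C^{l,\alpha}$ if $0<\alpha\le1$, and $C^{l+1,\alpha-1}$ if $1<\alpha\le2$. The *order* of a sequence $v^s$ with respect to $v^*$ is the supremum of those $t>1$ for which $|v^s-v^*|\le\exp(-t^s)$ for all large $s$. It is $1$ if there is no such $t$.

## 2. Preliminaries

Let $L(x,u)=f_0(x)-u^Tf(x)$. We make the same assumptions on (INP) as [7].

- (a) The functions $f_0,\dots,f_m$ are of class $C^2$.
- (b) The pair $(x^*,u^*)$ is a Kuhn–Tucker point, with active constraints $1,\dots,r$ and $r\ge1$.
- (c) We have $u_i^*>0$ for $i\le r$.
- (d) The gradients $\nabla f_1(x^*),\dots,\nabla f_r(x^*)$ are linearly independent.
- (e) The matrix $\nabla_x^2L(x^*,u^*)$ is positive definite on the orthogonal complement of these gradients.

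The function $\psi$ is of class $C^2$ on an interval $(b,\infty)$ with $-\infty\le b<0$, and it satisfies the following conditions.

- (H1) $\psi(0)=0$ and $\psi'(0)=1$.
- (H2) $\psi'>0$ and $\psi''<0$.
- (H3) $\psi$ is of class $C^5$ near $0$.

Examples are $\log(1+t)$ and $1-\exp(-t)$.

**Proposition 1.** *Assume (a)–(e) and (H1)–(H3), and fix a sufficiently large $k$.*

*(i) For $u$ near $u^*$, the function $H(\cdot,u,k)$ has a unique local minimizer $x(u)$ near $x^*$. Moreover, $u_i>f_i(x(u))$ exactly when $i\le r$.*

*(ii) Set $u_i=0$ for $i>r$, regard $u$ as a vector in $\mathbb R^r$, and define*

$$G(u)=k^{-1}\big(\psi(kf_i(x(u)))\big)_{i\le r}. \tag{3}$$

*Then $G(u^*)=0$ and*

$$G'(u)=N^T[\nabla_x^2H]^{-1}N,\qquad N=\big(\psi'(kf_i)\nabla f_i\big)_{i\le r}, \tag{4}$$

*where the right sides are evaluated at $x(u)$. The matrix $G'(u^*)$ is invertible.*

*(iii) If the Hessians $\nabla^2f_i$ are Lipschitz continuous, so is $G'$. If the $f_i$ are of class $C^{3+\alpha}$, then $x(\cdot)$ and $G$ are of class $C^{2+\alpha}$.*

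*Proof.* At $(x^*,u^*)$ we have $\nabla_xH=0$ and

$$\nabla_x^2H=\nabla_x^2L-k\psi''(0)\sum_{i\le r}u_i^*\nabla f_i\nabla f_i^T .$$

By (c), (e), and Finsler's lemma, this matrix is positive definite for large $k$. The implicit function theorem gives $x(u)$, its smoothness, and $x'(u)=[\nabla_x^2H]^{-1}N$. The last assertion of (i) follows from (c) by continuity, and the invertibility of $G'(u^*)$ follows from (d). □

The map $-G$ is the gradient of the dual function. The second-order iteration on the active constraints is $u\mapsto u-G'(u)^{-1}G(u)$.

We also consider the complementarity problem

$$x\ge0,\qquad A(x)\ge0,\qquad x^TA(x)=0, \tag{NCP}$$

where $A$ is strongly monotone. Its multiplier is $u^*=A(x^*)$. We assume $x^*+u^*>0$ and let $r\ge1$ be the number of zero components of $x^*$.

Here $x(u)$ solves $A(x)-(u_i\psi'(kx_i))_i=0$. The Jacobian of this equation in $x$ has positive definite symmetric part, and so do its inverse and the principal submatrices of its inverse. Hence, with $f_i(x)=x_i$, the map (3) again has an invertible Jacobian at $u^*$. It is of class $C^{2+\alpha}$ when $A$ is, and the active set is identified as in Proposition 1(i).

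**Definition 2.** A *multiplier iteration* is a deterministic rule that does the following at each step $s=0,1,\dots$.

1. It chooses a closed convex function $\Phi_s$ and a number $K_s\ge3$ such that $\nabla\Phi_s$ exists and is $K_s$-Lipschitz on $\{|y|\le1/K_s\}$.
2. It receives a minimizer $x^s$ of $f_0+\Phi_s\circ f$, together with the values, gradients, and Hessians of all $f_i$ at $x^s$. For (NCP), it receives the solution of $0\in A(x)+\partial\Phi_s(x)$, together with $A(x^s)$ and $A'(x^s)$.
3. It outputs an estimate $\hat u^{s+1}$ of $u^*$.

Every choice may depend on all earlier answers. For nonconvex problems the minimizer is the local one near $x^*$.

For (1) we may take $K_s=C(1+k_s)(1+|u^s|)$, with $C$ depending on $\psi$. The definition also covers quadratic penalties, matrix penalties, and a separate parameter for each constraint.

A *method* is a family of iterations indexed by starting data $(k,\bar u)$. It *attains order $t$* on a class of problems if, for every problem in the class, every large $k$, and every $\bar u\ge0$ close enough to $u^*$, the sequence $K_s$ is bounded and $\hat u^s$ has order at least $t$. The number $\omega$ is the supremum of the orders attained.

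Finally, (2) gives $\tau_j-2=\alpha\tau_j^{-j}$. Thus $\tau_j\le2+\alpha2^{-j}$, and hence $\tau_j^j\le2^j\exp(\alpha j2^{-j-1})\le2^j\exp(1/2)$. Therefore

$$0.6\,\alpha2^{-j}\le\tau_j(\alpha)-2\le\alpha2^{-j}. \tag{5}$$

## 3. The Second-Order Multiplier Iteration with Memory

Fix $0<\alpha\le2$ and put $\beta=\min\{\alpha,1\}$. Let $e_s$ be the coordinate vector of $\mathbb R^r$ with index $1+(s\bmod r)$. The algorithm estimates $G''$ from the last $r+1$ minimizations. Small displacements along the $e_s$ keep the stored multipliers in general position.

**M-Algorithm**

*Step 1.* Given $k$ and $\bar u$, compute $x(\bar u)$ and discard the constraints with $\bar u_i\le f_i(x(\bar u))$. Let $\hat u^0$ consist of the remaining components of $\bar u$. Compute $\rho=|G(\hat u^0)|$, and stop if $\rho=0$. Set $\Lambda=\log(1/\rho)$, $\delta_0=\Lambda\rho$, and $s=0$.

*Step 2.* Put $u^s=\hat u^s+\delta_se_s$. Minimize $H(\cdot,u^s,k)$ and obtain $G_s=G(u^s)$ and $B_s=G'(u^s)$ from (3) and (4).

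*Step 3.* If $s<r$, set $T_s=0$ and $\eta_s=1$. Otherwise put $p_j=u^j-u^s$ for $s-r\le j<s$, and define a symmetric bilinear map $T_s$ by

$$\begin{aligned}T_s[p_j,p_j]&=6(G_j-G_s)-(2B_j+4B_s)p_j,\\ T_s[p_i,p_j]&=(B_j-B_s)p_i\qquad(i<j).\end{aligned} \tag{6}$$

In this case set $\eta_s=\delta_{s-r}^\alpha+\delta_{s-r+1}^\beta$.

*Step 4.* With $w=B_s^{-1}G_s$, set

$$\hat u^{s+1}=u^s-w-\tfrac12B_s^{-1}T_s[w,w],\qquad \delta_{s+1}=\Lambda\eta_s\delta_s^2. \tag{7}$$

*Step 5.* Increase $s$ by one and go to Step 2.

After Step 1, each pass uses one minimization and the same derivatives as the iteration of [7]. The correction in (7) costs $O(r^3)$ arithmetic operations.

**Lemma 3.** *Let $G$ be of class $C^{2+\alpha}$ near $u^*$, with $G(u^*)=0$ and $G'(u^*)$ invertible. There is a constant $C$ with the following properties whenever the points involved are near $u^*$. Write $T=G''(u^s)$.*

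*(i) The values in (6) satisfy*

$$\begin{aligned}|T_s[p_j,p_j]-T[p_j,p_j]|&\le C|p_j|^{2+\alpha},\\ |T_s[p_i,p_j]-T[p_i,p_j]|&\le C|p_i||p_j|^{1+\beta}\qquad(i<j).\end{aligned}$$

*(ii) With $z=u^s-u^*$, the update (7) satisfies*

$$|\hat u^{s+1}-u^*|\le C|z|^2\big(|T_s-T|+|z|^\beta\big).$$

*Proof.* Every polynomial $\gamma$ of degree at most three satisfies

$$\gamma''(0)=6(\gamma(1)-\gamma(0))-2\gamma'(1)-4\gamma'(0).$$

Apply this to the Taylor polynomial of $t\mapsto G(u^s+tp_j)$, of degree two if $\alpha\le1$ and of degree three otherwise. The remainder and its derivative at $t=1$ are $O(|p_j|^{2+\alpha})$, which proves the first bound in (i). The second follows from $B_j-B_s=T[p_j,\cdot]+O(|p_j|^{1+\beta})$.

Expanding $G(u^*)=0$ about $u^s$ gives

$$w=z-\tfrac12B_s^{-1}T[z,z]+O(|z|^{2+\beta}).$$

In particular $w=z+O(|z|^2)$. Substitution in (7) yields

$$\hat u^{s+1}-u^*=\tfrac12B_s^{-1}(T-T_s)[w,w]+O(|z|^{2+\beta}),$$

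which proves (ii). □

**Theorem 4.** *Assume (a)–(e) and (H1)–(H3), and let the $f_i$ be of class $C^{3+\alpha}$, $0<\alpha\le2$. For every fixed large $k$ and every $\bar u\ge0$ close enough to $u^*$, the M-Algorithm is well defined. It either stops at $u^*$, or the sequences $\hat u^s$, $u^s$, and $x(u^s)$ converge with order at least $\tau_r(\alpha)$. The same holds for (NCP) under the assumptions of Section 2, with $A$ of class $C^{2+\alpha}$.*

*Proof.* Step 1 identifies the active set, and $|\hat u^0-u^*|\le C\rho$. As $\bar u\to u^*$, we have $\Lambda\to\infty$ and $\Lambda^2\delta_0\to0$. For small $\rho$, induction therefore gives $\eta_s\le1$ and

$$\delta_{s+1}\le\Lambda\delta_s^2\le(\Lambda\delta_0)\delta_s. \tag{8}$$

We claim that, with $C_1$ depending only on $G$,

$$|\hat u^s-u^*|\le C_1\delta_s/\Lambda. \tag{9}$$

This holds for $s=0$. Suppose it holds up to $s$. For small $\rho$ we then have $|u^j-u^*|\le2\delta_j$ for all $j\le s$.

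If $s\ge r$, then for $s-r\le j<s$,

$$|p_j/\delta_j-e_j|\le C_1/\Lambda+2\Lambda\delta_0\le\frac1{2\sqrt r}.$$

The matrix with columns $p_j/\delta_j$ thus has an inverse of norm at most two, and (6) defines $T_s$. Lemma 3(i) gives $|T_s-T|\le C\eta_s$, because the larger index in an off-diagonal pair is at least $s-r+1$. If $s<r$, the same bound holds because $T$ is bounded.

Since $\delta_s^\beta\le\eta_s$, Lemma 3(ii) gives

$$|\hat u^{s+1}-u^*|\le C\eta_s\delta_s^2=C\delta_{s+1}/\Lambda .$$

The constant here does not depend on $C_1$ or $s$. Choosing $C_1$ at least as large proves (9).

By (8) and $2\beta\ge\alpha$, we have $\delta_{s-r+1}^\beta\le\Lambda\delta_{s-r}^\alpha$. Hence $\delta_{s+1}\le2\Lambda^2\delta_s^2\delta_{s-r}^\alpha$ for $s\ge r$. The numbers $b_s=-\log(2\Lambda^2\delta_s)$ are positive and increasing, and they satisfy

$$b_{s+1}\ge2b_s+\alpha b_{s-r}\qquad(s\ge r).$$

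It follows from (2) that $b_s\ge b_0\tau_r(\alpha)^{s-r}$. Together with (9) and the Lipschitz continuity of $x(\cdot)$, this proves the theorem. □

## 4. The Lower Bound

For a function $\phi$ on $\mathbb R^r$, $0<R\le1$, and $2\le q\le\infty$, define

$$\|\phi\|_{q,R}=\sum_{l=0}^q\frac{R^l}{l!}\sup_y|D^l\phi(y)|.$$

This norm is submultiplicative by the Leibniz rule. If $\|\phi\|_{q,R}\le1$, then $|\phi|\le1$, $|\nabla\phi|\le1/R$, and $|\nabla^2\phi|\le2/R^2$. If $\|\phi\|_{\infty,1}$ is finite, then $\phi$ is real analytic. Interpolation between consecutive derivatives gives

$$\|\phi\|_{C^{l+\alpha}(\mathbb R^r)}\le CR^{-l-\alpha}\|\phi\|_{5,R}\qquad(l=2,3). \tag{10}$$

For $x\ne0$, the function

$$\phi_x(y)=\frac13\sin\frac{x^T(x-y)}{|x|\max\{R,|x|\}}$$

satisfies

$$\|\phi_x\|_{q,R}\le1,\qquad\phi_x(x)=0,\qquad\phi_x(0)\ge\tfrac14\min\{1,|x|/R\}. \tag{11}$$

The hard problems have $n=m=r$ and $f_i(x)=x_i$ for $i\ge1$. Fix $0\le\alpha\le2$ and a small $\varepsilon_*>0$. We use three families, each with an associated pair $(j,\sigma)$.

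- $\mathcal P_1$: problem (INP) with $f_0(x)=\mathbf 1^Tx+\frac12|x|^2+h(x)$ and $\|h\|_{C^{3+\alpha}}<\varepsilon_*$. Here $(j,\sigma)=(r-1,\alpha)$.
- $\mathcal P_2$: the same problem with $\|h\|_{\infty,1}<\varepsilon_*$. Here $(j,\sigma)=(r-1,2)$.
- $\mathcal P_3$: problem (NCP) with $A(x)=\mathbf 1+x+W(x)$ and $\|W\|_{C^{2+\alpha}}<\varepsilon_*$. Here $(j,\sigma)=(r,\alpha)$.

In the first two families we write $A=\nabla f_0$. For small $\varepsilon_*$, the map $A-\mathrm{id}$ is $\frac12$-Lipschitz and $A(0)>0$. Thus $x^*=0$, $u^*=A(0)$, and the assumptions of Section 2 hold. The point $x^s$ is the unique solution of $0\in A(x)+\partial\Phi_s(x)$.

A *perturbation* is a field $V$ added to $A$. In $\mathcal P_1$ and $\mathcal P_2$ it has the form $V=\nabla h$ and is measured by the norm of $h$. It is *invisible* on a set $Z$ if $V$ and $V'$ vanish on $Z$, and in the first two families $h$ vanishes there too. By uniqueness, adding such a perturbation changes no answer whose point $x^s$ lies in $Z$.

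The construction maintains a function that vanishes at all past minimizers but is not too small at the origin. The next lemma updates this function.

**Lemma 5.** *Let $\Phi$ and $K$ be as in Definition 2, and let both maps $A\pm V-\mathrm{id}$ be $\frac12$-Lipschitz. Let $\|g\|_{q,R}\le1$ and $\|\lambda\|_{q,R}\le1$, with*

$$g(0)=a>0,\qquad\lambda(0)=0,\qquad\nabla\lambda(0)=\mu\nu/R,$$

*where $|\nu|=1$ and $\mu>0$. Suppose that $V(0)=\xi\nu$ with $0<\xi\le Ra^2$, and that*

$$|V(x)-V(0)|\le\frac{8\xi|x|}{\mu Ra}\qquad\text{for }|x|\le Ra/2. \tag{12}$$

*Then, for one choice of sign, the solution $x$ of $0\in A(x)\pm V(x)+\partial\Phi(x)$ has the following property. There is a function $g^+$ that vanishes at $x$ and at all common zeros of $g$ and $\lambda$, with*

$$\|g^+\|_{q,R}\le1,\qquad g^+(0)=\frac{\mu\xi}{512RK^2}. \tag{13}$$

*Proof.* Note that $a,\mu\le1$, and put

$$\theta=\frac{\mu\xi}{128RK^2a^2}\le\frac{\mu}{128K^2}.$$

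It suffices to obtain $|g^+(0)|\ge\theta a^2/4$, since $g^+$ can then be rescaled. Denote the two solutions by $x_+$ and $x_-$. If one of them, say $x$, has $|x|>\theta Ra$, take $g^+=g\phi_x$ and use (11).

Otherwise both lie in the ball $|y|\le1/K$. On that ball, $M=A+\nabla\Phi$ is $2K$-Lipschitz and strongly monotone with modulus $\frac12$. By (12),

$$M(x_-)-M(x_+)=V(x_-)+V(x_+)=2\xi\nu+v,\qquad|v|\le\frac{16\xi\theta}{\mu}\le\frac{\xi}{8K}.$$

Put $\Delta=x_--x_+$. The Lipschitz bound gives $|\Delta|\ge\xi/(2K)$. Strong monotonicity then gives

$$2\xi\,\nu^T\Delta\ge|\Delta|\big(\tfrac12|\Delta|-|v|\big)\ge\frac{\xi^2}{16K^2}.$$

So one of the two solutions, again called $x$, satisfies $|\nu^Tx|\ge\xi/(64K^2)$. By Taylor's formula,

$$|\lambda(x)|\ge\frac{\mu\xi}{64RK^2}-\frac{|x|^2}{R^2}\ge2\theta a^2-\theta^2a^2\ge\theta a^2.$$

Also $|\lambda(x)|\le\theta a\le a/2\le g(x)\le3a/2$. Therefore

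$$g^+=\frac12\Big(\frac{\lambda(x)}{g(x)}\,g-\lambda\Big)$$

has norm at most one, has the required zeros, and satisfies $|g^+(0)|\ge\theta a^2/3$. □

We verify (12) for the two kinds of field used below. Put $\zeta=|x|/(Ra)\le\frac12$. Then $|g(x)-a|\le\zeta a$, $|\lambda(x)|\le\zeta a$, and $|\nabla\lambda(x)-\nabla\lambda(0)|\le2\zeta/R$.

If $V=\eta\nabla(g^2\lambda)$ with $\eta>0$, then $\xi=\eta a^2\mu/R$, and

$$\frac{V(x)-V(0)}{\eta}=2g\lambda\nabla g+(g^2-a^2)\nabla\lambda+a^2\big(\nabla\lambda-\nabla\lambda(0)\big).$$

The right side has norm at most $(3+\frac52+2)\zeta a^2/R$, which gives (12).

If instead $V=\xi(g/a)^2\nu$ on $|x|\le R/2$, then $|V(x)-V(0)|\le\frac52\zeta\xi$, which again gives (12).

**Proposition 6.** *Fix a problem in one of the three families and a finite set $Z\not\ni0$. Consider an iteration whose points $x^0,\dots,x^{s_0}$ lie in $Z$, where $s_0\ge-1$. For every sufficiently small $\varepsilon>0$, there are perturbations $V_s$, signs, and points $x^{s+1}\ne0$ for $s\ge s_0$, and numbers $d_s\in(0,1]$, with the following properties.*

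*(i) The perturbation $V_s$ has norm at most $C\varepsilon2^{-s}$ and is invisible on $Z_s=Z\cup\{x^{s_0+1},\dots,x^s\}$.*

*(ii) When $V_{s_0},\dots,V_s$ are added with their signs, the iteration produces $x^0,\dots,x^{s+1}$.*

*(iii) With $c_0>0$ independent of $s$,*

$$|V_s(0)|\ge d_{s+1}\ge c_0\varepsilon2^{-s}K_{s+1}^{-2}\,d_s^2\,d_{s-j}^{\sigma}. \tag{14}$$

*Proof.* Put $\varepsilon_s=\varepsilon2^{-s}$, and let $Z_s=Z$ for $s\le s_0$. We construct functions $g_s$ that vanish on $Z_s$ and are positive at $0$.

At stage $s$, the answers up to $x^s$ determine $\Phi_{s+1}$ and $K_{s+1}$. Choose a unit vector $\nu$ orthogonal to the points of $Z_s\setminus Z_{s-r+1}$, of which there are at most $r-1$. We shall define $g$ and $\lambda$, both vanishing on $Z_s$, and a field $V_s$. Lemma 5 then supplies the sign, the point $x^{s+1}$, and $g_{s+1}=g^+$. We have $x^{s+1}\neq0$ because $g^+(0)>0$. The bound in (i) keeps all perturbed problems inside the family when $\varepsilon$ is small.

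*The family $\mathcal P_2$.* Use $q=\infty$ and $R=1$. Start with $g_s=\prod_{z\in Z}\phi_z$ for $s\le s_0$, and always put $d_s=g_s(0)$. At stage $s$, take

$$g=g_s,\qquad\lambda(y)=\tfrac13g_{s-r+1}(y)\sin(\nu^Ty),\qquad V_s=\varepsilon_s\nabla(g^2\lambda).$$

All three factors of $g^2\lambda$ vanish on $Z_s$, so (i) holds. Here $a=d_s$, $\mu=d_{s-r+1}/3$, and $\xi=\varepsilon_sd_s^2\mu\le Ra^2$. Formula (13) gives (14).

*The families $\mathcal P_1$ and $\mathcal P_3$.* Use $q=5$. Fix a smooth function $\chi$ that equals $1$ for $|y|\le\frac12$ and $0$ for $|y|\ge1$. Put $c=1/(3\|\chi\|_{5,1})$. We maintain a nonincreasing sequence $d_s$ with

$$\|g_s\|_{5,d_{s-r}}\le1,\qquad g_s(0)=d_s/d_{s-r}\qquad(s\ge s_0). \tag{15}$$

To start, choose $d\in(0,1]$ with $d\le|z|$ for all $z\in Z$. Set $d_s=d$ for $s<s_0$, $d_{s_0}=cd$, and $g_{s_0}=c\chi(\cdot/d)$. By this choice and (15), every $z\in Z_s$ satisfies $|z|\ge d_s$.

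At stage $s$, put $R=d_{s-r+1}$ and

$$g(y)=c\,\frac{d_{s-r}}R\,\chi(y/R)\,g_s(y),\qquad\lambda(y)=c\,\chi(y/R)\,\frac{\nu^Ty}R .$$

On $|y|\le R$ we have $|g_s(y)|\le(d_s+R)/d_{s-r}\le2R/d_{s-r}$. The derivative terms in $\|g_s\|_{5,R}$ sum to at most $R/d_{s-r}$. Hence $\|g\|_{5,R}\le1$, and similarly $\|\lambda\|_{5,R}\le1$.

The function $\lambda$ vanishes on $Z_{s-r+1}$ because of the cutoff, and on the rest of $Z_s$ by the choice of $\nu$. We have $a=cd_s/R$ and $\mu=c$. Now set

$$\begin{aligned}\mathcal P_1:&\quad V_s=\varepsilon_sR^{3+\alpha}\nabla(g^2\lambda),&&\xi=c^3\varepsilon_sd_s^2d_{s-r+1}^\alpha,\\ \mathcal P_3:&\quad V_s=\varepsilon_sd_{s-r}^{2+\alpha}g_s^2\,\nu,&&\xi=\varepsilon_sd_s^2d_{s-r}^\alpha.\end{aligned}$$

Both fields are invisible on $Z_s$, and (10) gives the norm bound in (i). The second equals $\xi(g/a)^2\nu$ on $|y|\le R/2$, so both satisfy (12). For small $\varepsilon$ we also have $\xi\le c^2d_s^2\le Ra^2$.

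Apply Lemma 5 and put $d_{s+1}=c\xi/(512K_{s+1}^2)$. Then $d_{s+1}\le d_s$, formula (13) is (15) at index $s+1$, and (14) holds. □

**Theorem 7.** *Fix one of the families $\mathcal P_1,\mathcal P_2,\mathcal P_3$, with its pair $(j,\sigma)$, and any countable collection of multiplier iterations. There is a single problem in the family on which the estimates $\hat u^s$ of each iteration have order at most*

$$\max\Big\{\tau_j(\sigma),\ \limsup_{s\to\infty}(\log K_s)^{1/s}\Big\}. \tag{16}$$

*Here $K_s$ is the sequence chosen by that iteration on that problem.*

*Proof.* List all triples consisting of an iteration and rational numbers $\kappa,t$ with $\tau_j(\sigma)<\kappa<t$, each triple occurring infinitely often. Start with $A(x)=\mathbf 1+x$ and $Z=\emptyset$. The set $Z$ will contain all points fixed so far for all iterations.

In round $\ell$, take the $\ell$th triple. Apply Proposition 6 to its iteration, with $s_0$ the last index already fixed for it, or $s_0=-1$ if there is none. There are two cases.

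1. If $\log K_s>\kappa^s$ for infinitely many $s$, choose such an $s>\max\{\ell,s_0+1\}$.
2. Otherwise, (14) gives
$$\log\frac1{d_{s+1}}\le2\log\frac1{d_s}+\sigma\log\frac1{d_{s-j}}+O(\kappa^s).$$
Since $\kappa>2+\sigma\kappa^{-j}$, induction yields $\log(1/d_s)=O(\kappa^s)$. We can therefore choose $s>\max\{\ell,s_0+1\}$ with $|V_{s-1}(0)|\ge2\exp(-t^s)$.

In either case, add only $V_{s_0},\dots,V_{s-2}$, with their signs, and put $x^{s_0+1},\dots,x^{s-1}$ into $Z$. The answers at these and the earlier points determine $K_s$ and $\hat u^s$. Adding either $V_{s-1}$ or $-V_{s-1}$ does not change them. Add the one for which the new map $A$ satisfies

$$|\hat u^s-A(0)|\ge|V_{s-1}(0)|.$$

Choose the parameters $\varepsilon$ of successive rounds so small that two conditions hold. First, the norms of all added perturbations have sum less than $\varepsilon_*$. Second, for each round, all later rounds together move $A(0)$ by less than that round's value of $\exp(-t^s)$.

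The series of perturbations then converges to a problem in the family. Every answer fixed during the construction remains correct for this problem, because all later perturbations are invisible at its point.

Now fix an iteration, and take rational $\kappa<t$ exceeding (16). Case 1 can occur in only finitely many rounds belonging to this triple. The remaining rounds give $|\hat u^s-u^*|>\exp(-t^s)$ for infinitely many $s$. The order is thus at most $t$, and $t$ can be taken arbitrarily close to (16). □

The second term in (16) cannot be removed. Take $\Phi_s(y)=-(u^s)^Ty+\frac12k_s|y|^2$ and the first-order update $u^{s+1}=u^s-k_sx^s=A(x^s)$. On all three families, monotonicity gives $|x^s|\le|u^s-u^*|/k_s$, so $|u^{s+1}-u^*|\le\frac32|u^s-u^*|/k_s$. With $k_s=\exp(\kappa^s)$, the order is at least $\kappa$.

**Corollary 8.** *Consider problems with $r\ge1$ active constraints that satisfy the assumptions of Section 2. The best order $\omega$ of deterministic methods with bounded $K_s$ satisfies the following.*

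*(i) For (INP) with Lipschitz Hessians, or with $C^3$ data, $\omega=2$.*

*(ii) For (INP) with $C^{3+\alpha}$ data, $0<\alpha\le2$, we have $\tau_r(\alpha)\le\omega\le\tau_{r-1}(\alpha)$.*

*(iii) For (INP) with $C^\infty$ or analytic data, $\tau_r(2)\le\omega\le\tau_{r-1}(2)$. In particular,*

$$2+1.2\cdot2^{-r}\le\omega\le2+4\cdot2^{-r}.$$

*(iv) For (NCP) with $A$ of class $C^{2+\alpha}$, $0\le\alpha\le2$, we have $\omega=\tau_r(\alpha)$.*

*The value in (iv) is also the best local order for finding a zero with invertible Jacobian of a $C^{2+\alpha}$ map $G:\mathbb R^r\to\mathbb R^r$, among deterministic methods that evaluate $G$ and $G'$ at one point per step.*

*Proof.* The lower bounds on $\omega$ follow from Theorem 4. In (i), and in (iv) with $\alpha=0$, they follow from Proposition 1, its analogue for (NCP), and the quadratic convergence of Newton's method.

For the upper bounds, apply Theorem 7 to the iterations obtained from a given method with all rational starting data $(k,\bar u)$. These include arbitrarily large $k$ and points $\bar u$ arbitrarily close to the multiplier of the resulting problem. For (i), use $\mathcal P_1$ with $\alpha=0$, whose members have Lipschitz Hessians. The numerical bounds in (iii) follow from (5).

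For equations, the proof of Theorem 4 uses only the hypotheses of Lemma 3 once the active set is fixed. Conversely, on $\mathcal P_3$ the choice $\Phi_s(y)=-(u^s)^Ty$ evaluates $G=A^{-1}$ and its Jacobian at $u^s$. This map is of class $C^{2+\alpha}$, has an invertible Jacobian, and vanishes at $u^*$. A method for equations therefore yields a multiplier method with $K_s=3$, and Theorem 7 applies. □

The order two in [7] is thus the best possible under the smoothness assumed there. Additional smoothness allows a higher order, but even for analytic data the gain is exponentially small in the number of active constraints. For smooth instances of (INP), we have not determined where $\omega$ lies between $\tau_r$ and $\tau_{r-1}$. By Corollary 8(iv), any improvement on Theorem 4 must use structure that (NCP) lacks, such as symmetry of the Hessian or objective values, or smoothness beyond $C^{4,1}$. Randomized iterations, and iterations that use derivatives at inner iterates of the minimization, are outside Definition 2.

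## References

[1] M. R. Hestenes, "Multiplier and gradient methods," *Journal of Optimization Theory and Applications*, vol. 4, pp. 303–320, 1969.

[2] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, pp. 283–298, Academic Press, 1969.

[3] D. P. Bertsekas, "On the convergence properties of second-order multiplier methods," *Journal of Optimization Theory and Applications*, vol. 25, pp. 443–449, 1978.

[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[5] L. Chen, J. Zhu, and X. Zhao, "A unified convergence analysis of a second-order method of multipliers for nonlinear conic programming," arXiv:2109.14786, 2021.

[6] R. A. Polyak and M. Teboulle, "Nonlinear rescaling and proximal-like methods in convex optimization," *Mathematical Programming*, vol. 76, pp. 265–284, 1997.

[7] Y.-H. Ren, "Second-order multiplier iteration based on a class of nonlinear Lagrangians," *Abstract and Applied Analysis*, vol. 2014, Article ID 210284, 2014.

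[8] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.

[9] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.

[10] H. Woźniakowski, "Maximal stationary iterative methods for the solution of operator equations," *SIAM Journal on Numerical Analysis*, vol. 11, pp. 934–949, 1974.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[12] J. Jankowska, "Theory of multivariate secant methods," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 547–562, 1979.

[13] R. B. Schnabel and P. D. Frank, "Tensor methods for nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 21, pp. 815–843, 1984.

[14] K. Welzel and R. A. Hauser, "Approximating higher-order derivative tensors using secant updates," arXiv:2301.11678, 2023.

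[15] W. Werner, "Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung," *Numerische Mathematik*, vol. 32, pp. 333–342, 1979.

[16] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming*, vol. 178, pp. 327–360, 2019.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
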